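\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Fan}{\mathcal F_{\mathrm{an}}}

\begin{document}

\title{Inference for treatment-specific survival curves under dependent censoring with an irregular censoring distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference for treatment-specific survival curves usually assumes that censoring is independent of the event time given recorded covariates. We show that this assumption can be replaced by a difference in smoothness. Suppose that treatment is unconfounded, and that the joint law of the event and censoring times is smooth in the event time and analytic in the rank of the censoring time. This allows an unknown analytic copula, or arbitrary unmeasured covariates that act proportionally on the censoring hazard. If the censoring distribution function is everywhere less smooth than the event density, then the curve is identified, with no covariate, instrument or parametric model for the dependence. Without covariates and under a positivity condition, this irregularity is also necessary. Given known smoothness bounds, we construct confidence bands whose validity does not require identification. When the law is analytic in time as well, they shrink at a polynomial rate for almost every perturbation of a smooth censoring log-hazard by an integrated Brownian motion, although the root-$n$ rate is in general unattainable. For an Archimedean copula with unknown generator, finite smoothness suffices under the same perturbations, and the exponent of the rate tends to $1/2$ as smoothness grows.
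\end{abstract}

\section{Introduction}

\subsection{Motivation and literature review}

Westling, Luedtke, Gilbert and Carone (2021) showed how to use machine learning for inference on treatment-specific survival curves. Their identification theorem requires the recorded covariates to explain both the assignment of treatment and the dependence between the event and censoring times. Randomization secures the first requirement. As they point out, it does not secure the second: patients may leave a trial because of aspects of their health that nobody recorded.

Without further restrictions, the data cannot reveal such dependence. Tsiatis (1975) showed that a dependent pair of times can be replaced by an independent pair with the same observable law, and Peterson (1976) gave the resulting bounds. The main remedies add one of three kinds of information. The first is a known copula (Zheng and Klein, 1995). The second is a parametric form for at least one margin, together with a restricted family of copulas (Czado and Van Keilegom, 2023; Wang, 2023; Deresa and Van Keilegom, 2024). The third is a covariate that moves the margins but not the dependence (Heckman and Honor\'e, 1989; Abbring and van den Berg, 2003). In this last direction, Tedesco (2026) identifies a nonparametric Archimedean copula from one covariate that affects only censoring. We know of no earlier result identifying an unspecified copula and two nonparametric margins from a single sample without covariates.

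Our starting point is a distinctive feature of Westling et al.\ (2021): their censoring distribution may be discrete, continuous or any mixture of the two. Such irregularity carries information. Suppose that dropout surges at some time and removes mostly frail patients. The event hazard among those who remain then falls at the same time. If the event process is itself smooth in time, the fall can only be due to selection. One surge reveals one number about the dependence. We show that irregularity throughout follow-up, however slight, reveals all of it.

Separating an effect from a confounder by their smoothness is a familiar idea in regression kink designs (Card et al., 2015) and spatial statistics (Paciorek, 2010). Our uniqueness arguments are also related to universal inputs in control theory (Sussmann, 1979) and to the use of roughness by Hairer and Pillai (2013). In our problem the irregular signal is the observed at-risk curve itself.

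\subsection{Contribution and organization of the article}

We assume throughout that treatment is unconfounded. Our results are as follows.
\begin{enumerate}[(1)]
\item For laws with a $C^s$ event density and analytic dependence, in the sense of (A2) below, the survival curve is identified if the censoring distribution function is nowhere $C^s$. A converse holds under a positivity condition (Theorem~\ref{thm:ident}).
\item The curve is also identified when censoring depends on an unmeasured time-varying health state, provided that this state is a homogeneous Markov process with bounded rates and the baseline censoring hazard is nowhere smooth (Theorem~\ref{thm:markov}).
\item Under known smoothness bounds, we give confidence bands that are valid whether or not the curve is identified. They shrink to the curve when censoring is irregular (Proposition~\ref{prop:band} and Theorem~\ref{thm:cons}).
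\item For almost every censoring hazard under an integrated Brownian perturbation, the bands shrink polynomially over analytic models, and over Archimedean models of sufficient finite smoothness (Theorem~\ref{thm:rate}). At interior points of the analytic model, root-$n$ width is impossible (Theorem~\ref{thm:lower}).
\end{enumerate}
The analytic case of (4) is the deepest result. It requires stable extrapolation of a function of two variables from a single curve. Section~2 treats identification, Section~3 estimation and Section~4 large-sample properties. All proofs are in the Supplementary Material.

\section{Statistical setting and parameters of interest}

\subsection{Ideal and observed data structures}

We observe independent copies of $(W,A,Y,\Delta)$, where $W$ is a possibly empty vector of baseline covariates and $A$ is a binary treatment. Fix a level $a$ and a horizon $\tau<\infty$. Let $T>0$ and $C>0$ be the potential event and censoring times under $a$. When $A=a$, we have $Y=T\wedge C$ and $\Delta=I(T\le C)$. Put
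\[\theta(t)=\Pr(T>t),\qquad G(t)=\Pr(C>t),\]
and assume that $0<G<1$ on $(0,\tau)$. The target is $\theta$. We retain the usual condition on treatment.
\begin{description}
\item[(A1)] $(T,C)$ is independent of $A$ given $W$, and $\Pr(A=a\mid W)>0$ almost surely.
\end{description}
It identifies the at-risk curve and the cumulative incidence of observed events:
\begin{align*}
R(t)&:=\Pr(T\wedge C>t)=E[\Pr(Y>t\mid A=a,W)],\\
F(t)&:=\Pr(T\le t,\,T\le C)=E[\Pr(Y\le t,\Delta=1\mid A=a,W)].
\end{align*}
We use the data only through $(F,R)$.

On a possibly enlarged probability space there is a uniform variable $V$, the rank of the censoring time, such that $\{C>t\}=\{V<G(t)\}$ almost surely. Define
\[K(t,v)=\Pr(T>t,\,V<v),\qquad\text{so that}\qquad \Pr(T>t,\,C>t')=K(t,G(t')).\]
This representation is no restriction. Independent censoring corresponds to $K(t,v)=\theta(t)v$.

Call a real function on an open subset of $\mathbb R^2$ \emph{$k$-regular} if it extends locally to complex values of its second argument so that its derivatives of orders $0,\dots,k$ in the first argument are jointly continuous, and holomorphic in the second. For an integer $s\ge1$, our replacement for independent censoring is the following.
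\begin{description}
\item[(A2)] $V$ can be chosen so that $K$ is $(s+1)$-regular and $\partial_vK>0$ on $(0,\tau)\times(0,1)$.
\end{description}
This places no smoothness restriction on $G$. When $0<\theta<1$ on $(0,\tau)$, it holds in two broad situations.

\emph{Analytic copulas.} Suppose that $T$ has a $C^s$ density, and that the survival copula $\mathsf C$ is real-analytic with positive density on the open unit square. Then $K(t,v)=\mathsf C(\theta(t),v)$ satisfies (A2). The Gaussian, Student, Frank, Gumbel and positively dependent Clayton copulas qualify, as do their finite mixtures. No family needs to be specified.

\emph{Unmeasured covariates.} Suppose that $T$ and $C$ are independent given an unobserved $U$ of any dimension, and that $\Pr(C>t\mid U)=e^{-q(U)y(t)}$ with $q>0$. Let the density of $T$ given $U$ have a $C^s$ norm with finite expectation. Then
\[K\bigl(t,E e^{-q(U)x}\bigr)=E\bigl[\Pr(T>t\mid U)\,e^{-q(U)x}\bigr].\]
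Laplace transforms are holomorphic, so (A2) holds. The law of $U$, the functions $q$ and $y$, and the effect of $U$ on $T$ are all unspecified.

\subsection{Causal parameter of interest and identification}

Under (A2), the map $(t,v)\mapsto(t,K(t,v))$ is a diffeomorphism onto the open set $\cD=\{(t,u):0<t<\tau,\ 0<u<\theta(t)\}$. Define the \emph{event rate} $\Phi$ on $\cD$ by
\begin{equation}\label{eq:flow}
\partial_tK(t,v)=-\Phi(t,K(t,v)).
\end{equation}
Thus $\Phi(t,u)$ is the density of observed events at time $t$ when a fraction $u$ of the population remains at risk. It is $s$-regular, and $\partial_u\Phi(t,K(t,v))\ge0$ is the hazard of $T$ given $V=v$. We show in the supplement that
\begin{equation}\label{eq:obs}
F(t)=\int_0^t\Phi(x,R(x))\,dx .
\end{equation}
The data therefore reveal $\Phi$ along the graph of $R$, whereas $\theta$ depends on its values above that graph. For Archimedean copulas, this is the regression on overall survival used by Tedesco (2026), who compares several such graphs. We have only one.

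We say that a function is \emph{nowhere $C^s$} if it is not $C^s$ on any open subinterval of $(0,\tau)$.

\begin{thm}[Identification]\label{thm:ident}
Suppose that (A2) holds.
\begin{enumerate}[(i)]
\item If $G$ is nowhere $C^s$, then every law that satisfies (A2) and has the same $(F,R)$ on $[0,\tau)$ has the same joint survival function on $[0,\tau)^2$. In particular, (A1) then identifies $\theta$ on $[0,\tau)$.
\item Suppose that $G$ is $C^s$ on an open interval $I$, and that $\partial_u\Phi$ is bounded away from zero on $\cD\cap(I\times\mathbb R)$. Then another law satisfying (A2) has the same $(F,R)$ on $[0,\tau)$ and a different $\theta$.
\end{enumerate}
\end{thm}

The condition in (i) holds for every $s$ if the atoms of $C$ are dense, as they almost surely are under a Dirichlet process with full support. It holds for $s\ge2$ if the censoring hazard is continuous and nowhere differentiable, as is typical of continuous functions in the sense of both Baire category and Wiener measure.

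There is no conflict with the theorem of Tsiatis. His independent pair still exists, but its event hazard is $\Phi(t,R(t))/R(t)$. Under dependence, this hazard inherits irregularity from $R$, and the pair falls outside (A2).

Part (i) can be applied within each stratum $W=w$, with $K$ and $G$ depending arbitrarily on $w$. It can also be applied with $T$ and $C$ exchanged, which covers smooth censoring and an irregular event distribution.

\subsection{Unmeasured time-varying covariates}

Dropout often responds to changes in health after baseline. Consider the following alternative to (A2).
\begin{description}
\item[(A3)] There is an unobserved time-homogeneous Markov jump process $(U_t)$ with bounded jump rates on a standard Borel space. Given its path, $T$ and $C$ are independent with hazards $\lambda(U_t)$ and $q(U_t)y'(t)$. Here $\lambda$, $q$ and $1/q$ are bounded, and $y'$ is positive and continuous.
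\end{description}

\begin{thm}\label{thm:markov}
Suppose that (A3) holds and that $y'$ is nowhere $C^\infty$. Then every law satisfying (A3), on any state space, that has the same $(F,R)$ on $[0,\tau)$ has the same $\theta$.
\end{thm}

\section{Estimation}

\subsection{Classes of event rates}

Inference requires quantitative smoothness bounds. Call a function $\Phi$ on $[0,\tau]\times[0,1]$ \emph{admissible} if it is continuous, is Lipschitz and nondecreasing in $u$ (with a Lipschitz constant free of $t$), and vanishes at $u=0$. Solving \eqref{eq:flow} with $K(0,v)=v$ gives a law of $(T,V)$, because $K(t,v)-K(t,v')$ is positive and nonincreasing in $t$ when $v>v'$. Together with any $G$, this gives a law of $(T,C)$. Its survival curve is $\theta_\Phi=K(\cdot,1)$.

Fix $\ell\in(0,1)$ and $b,B>0$, and let $\cQ=[0,\tau]\times[\ell,1]$. We consider three classes of admissible functions, each defined by a condition on the restriction of $\Phi$ to $\cQ$.
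\begin{itemize}
\item $\cF_s$: the derivatives $\partial_t^i\Phi$, $i\le s+1$, extend continuously to complex $u$ within distance $b$ of $[\ell,1]$, where they are holomorphic in $u$ and bounded by $B$.
\item $\Fan$: $\Phi$ extends holomorphically to the open $b$-neighborhood $\Omega$ of $\cQ$ in $\mathbb C^2$, where it is bounded by $B$.
\item $\mathcal A_s$: $\log\Phi$ is the sum of a function of $t$ and a function of $u$, each with $C^s$ norm at most $B$.
\end{itemize}
The model with unmeasured covariates lies in $\cF_s$, for suitable constants, if $q$ and $1/q$ are bounded and the conditional event hazards are uniformly bounded in $C^{s+1}$. It lies in $\Fan$ if these hazards are uniformly analytic. An Archimedean law $K(t,v)=\psi\{x(t)+\psi^{-1}(v)\}$ has $\Phi(t,u)=-x'(t)\psi'\{\psi^{-1}(u)\}$. Hence $\mathcal A_s$ describes Archimedean copulas, including shared frailty models, with an unknown generator and finite smoothness. Unlike (A2), these classes exclude copulas with boundary singularities in $\cQ$, such as the Gaussian.

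Let $\cF$ be one of the three classes, and let $L$ bound $\partial_u\Phi$ on $\cQ$ over $\cF$. We assume the following.
\begin{description}
\item[(B1)] The law of $(T,C)$ is generated by $G$ and some $\Phi_0\in\cF$, and $R(\tau)>\ell$.
\end{description}

\subsection{Estimator and confidence band}

Let $F_n$ and $R_n$ estimate $F$ and $R$, with $R_n$ truncated to $[\ell,1]$. Write $e_n=\|F_n-F\|_\infty\vee\|R_n-R\|_\infty$, with norms taken over $[0,\tau]$, and let $\delta_n$ be a $(1-\alpha)$ upper confidence bound for $e_n$.

In a randomized trial with $n$ patients in arm $a$, we can use empirical distributions and $\delta_n=\{\log(4/\alpha)/(2n)\}^{1/2}$, which is valid for every $n$ (Massart, 1990). In an observational study, $R$ and $1-F$ are the treatment-specific survival curves of two uncensored times: $Y$, and the time equal to $Y$ if $\Delta=1$ and to $\infty$ otherwise. Under the conditions of their Theorem~4, the cross-fitted estimator of Westling et al.\ (2021) gives $e_n=O_P(n^{-1/2})$ and an asymptotically valid $\delta_n$ of the same order.

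Define
\[d_n(\Phi)=\sup_{t\le\tau}\Bigl|F_n(t)-\int_0^t\Phi(x,R_n(x))\,dx\Bigr|.\]
Our estimator is $\theta_n=\theta_{\Phi_n}$, where $\Phi_n$ minimizes $d_n$ over $\cF$ to within $1/n$. Our confidence band is the pointwise envelope of
\[\{\theta_\Phi:\ \Phi\in\cF,\ d_n(\Phi)\le(1+L\tau)\delta_n\}.\]
Neither uses any knowledge of the regularity of $G$. Both are governed by the modulus
\[\omega(\delta)=\sup\{\|\theta_\Phi-\theta\|_\infty:\Phi\in\cF,\ d(\Phi)\le\delta\},\qquad
d(\Phi)=\sup_{t\le\tau}\Bigl|\int_0^t(\Phi-\Phi_0)(x,R(x))\,dx\Bigr|.\]

\begin{prop}\label{prop:band}
Under (B1), $\|\theta_n-\theta\|_\infty\le\omega\{2(1+L\tau)e_n+1/n\}$. On the event $e_n\le\delta_n$, the band contains $\theta$ on all of $[0,\tau]$ and has width at most $2\omega\{2(1+L\tau)\delta_n\}$.
\end{prop}

In a trial, the band therefore has finite-sample coverage under (B1), even when $\theta$ is not identified.

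\section{Large-sample properties}

\subsection{Consistency}

\begin{thm}[Consistency]\label{thm:cons}
If (B1) holds with $\cF=\cF_s$ and $G$ is nowhere $C^s$, then $\omega(\delta)\to0$ as $\delta\to0$. If also $e_n$ and $\delta_n$ tend to zero in probability, then $\theta_n$ is uniformly consistent and the width of the band tends to zero in probability.
\end{thm}

\subsection{Rates of convergence}

To describe the rate for a typical censoring distribution, we perturb a smooth one at random. Fix an integer $m\ge0$, a function $X_0\in C^{m+1}[0,\tau]$ and any $\kappa>0$. Let $Z_m$ be the $m$-fold integral of a standard Brownian motion $Z$, and set
\begin{equation}\label{eq:random}
X=X_0+\kappa Z_m,\qquad G(t)=\exp\Bigl\{-\int_0^te^{X(x)}dx\Bigr\},\qquad r=m+\tfrac32 .
\end{equation}
The censoring hazard is then $m$ times continuously differentiable. The path is drawn once and held fixed as $n$ grows. Its randomness serves only to give meaning to ``almost every''.

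\begin{thm}[Polynomial rates]\label{thm:rate}
Almost every $G$ in \eqref{eq:random} has the following properties, simultaneously for all $\ell,b,B$ and all $\Phi_0$ for which (B1) holds.
\begin{enumerate}[(a)]
\item If $\cF=\Fan$, then $\omega(\delta)=O(\delta^\gamma)$ for some $\gamma>0$.
\item If $\cF=\mathcal A_s$ with $s\ge m+2$, then $\omega(\delta)=O(\delta^\gamma)$ for every $\gamma<(s-r)/(s+1)$.
\end{enumerate}
The constants, and the exponent in (a), may depend on $G$, $\Phi_0$ and the class. If $e_n$ and $\delta_n$ are $O_P(n^{-1/2})$, then $\|\theta_n-\theta\|_\infty$ and the width of the band are $O_P(n^{-\gamma/2})$.
\end{thm}

For (a), we prove that the graph of $G$ is almost surely not pluripolar in $\mathbb C^2$. Smooth non-pluripolar curves were constructed by Diederich and Forn\ae ss (1982), while graphs of quasianalytic functions are pluripolar (Coman, Levenberg and Poletsky, 2005). Our proof first shows that the random graph spends little time near any algebraic curve. It then halves the degree of a polynomial repeatedly by taking approximate square roots, using the $L^2$ method of Bombieri (1970) and Demailly (1992).

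The last result shows that general analytic dependence costs a power of $n$, whatever method is used.

\begin{thm}[Root-$n$ width is impossible]\label{thm:lower}
Suppose that the data are $n$ patients from arm $a$ of a trial, without covariates, followed until $\tau$. Let (B1) hold with $\cF=\Fan$, where $\sup_\Omega|\Phi_0|<B$ and both $\Phi_0$ and $\partial_u\Phi_0$ are positive on $\cQ$. Let $G$ have a positive continuous hazard on $[0,\tau]$. Then there is $\gamma'<1$ with the following property. Any band with simultaneous coverage $1-\alpha$ over all laws satisfying (B1) has, at this law, maximal width at least $n^{-\gamma'/2}$ with probability at least $1-2\alpha-o(1)$.
\end{thm}

\section{Concluding remarks}

Within the model (A2), the classical non-identifiability of survival under dependent censoring requires a censoring distribution that is smooth on some interval. An arbitrarily small random perturbation of the censoring hazard removes it. In the analytic and Archimedean classes, it also makes the curve estimable at a polynomial rate.

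Condition (A2) is a substantive assumption. It says that the fine structure of the censoring hazard comes from causes, such as visit schedules or administrative changes, that do not act directly on the event. A shock that affects both times abruptly would violate it. If $G$ is only piecewise smooth, the band remains valid but need not shrink to a curve.

Several questions remain open. The exponent in Theorem~\ref{thm:rate}(a) is not explicit and may be small, and we do not claim that the exponent in (b) is sharp. Under (A3) we prove identification only. The band is defined by an optimization over a function class, and we have not studied its computation or its width at realistic sample sizes.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Abbring, J. H. and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. \emph{J. R. Stat. Soc. B} 65, 701--710.
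\item Bombieri, E. (1970). Algebraic values of meromorphic maps. \emph{Invent. Math.} 10, 267--287.
\item Card, D., Lee, D. S., Pei, Z. and Weber, A. (2015). Inference on causal effects in a generalized regression kink design. \emph{Econometrica} 83, 2453--2483.
\item Coman, D., Levenberg, N. and Poletsky, E. A. (2005). Quasianalyticity and pluripolarity. \emph{J. Amer. Math. Soc.} 18, 239--252.
\item Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. \emph{Biometrika} 110, 721--738.
\item Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. \emph{J. Algebraic Geom.} 1, 361--409.
\item Deresa, N. W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. \emph{J. Amer. Statist. Assoc.} 119, 1044--1054.
\item Diederich, K. and Forn\ae ss, J. E. (1982). A smooth curve in $\mathbb C^2$ which is not a pluripolar set. \emph{Duke Math. J.} 49, 931--936.
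\item Hairer, M. and Pillai, N. S. (2013). Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. \emph{Ann. Probab.} 41, 2544--2598.
\item Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. \emph{Biometrika} 76, 325--330.
\item H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.
\item Klimek, M. (1991). \emph{Pluripotential Theory}. Oxford University Press.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\item Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. \emph{Statist. Sci.} 25, 107--125.
\item Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions. \emph{Proc. Natl. Acad. Sci.} 73, 11--13.
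\item Sussmann, H. J. (1979). Single-input observability of continuous-time systems. \emph{Math. Systems Theory} 12, 371--393.
\item Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.
\item Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci.} 72, 20--22.
\item Wang, A. (2023). The identifiability of copula models for dependent competing risks data with exponentially distributed margins. \emph{Statist. Sinica} 33, 983--1001.
\item Westling, T., Luedtke, A., Gilbert, P. and Carone, M. (2021). Inference for treatment-specific survival curves using machine learning. arXiv:2106.06602.
\item Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika} 82, 127--138.
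\end{list}}

\clearpage
\section*{Supplementary Material}

\subsection*{Proofs for identification}

\begin{proof}[\bfseries Proof of \eqref{eq:obs}]
Let $0<t'<t<\tau$, and partition $(t',t]$ into intervals $(t_{i-1},t_i]$. When $T$ lies in such an interval, $C>t_i$ implies $C\ge T$, which implies $C>t_{i-1}$. Hence $F(t)-F(t')$ lies between the two sums
\[\sum_i\int_{t_{i-1}}^{t_i}-\partial_tK(x,G(t_i))\,dx\qquad\text{and}\qquad\sum_i\int_{t_{i-1}}^{t_i}-\partial_tK(x,G(t_{i-1}))\,dx.\]
Since $\partial_tK$ is continuous and $G$ is continuous almost everywhere, both converge to $-\int_{t'}^t\partial_tK(x,G(x))\,dx$ as the mesh shrinks. Now use $R(x)=K(x,G(x))$ and let $t'\downarrow0$. The argument applies both under (A2) and to admissible event rates.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $R$ be monotone, right-continuous and nowhere $C^s$ on $(0,\tau)$. Let $D$ be $s$-regular on an open subset of $(0,\tau)\times\mathbb R$ that contains the graph of $R$ and whose vertical sections are intervals. If $D(t,R(t))=0$ for almost every $t$, then $D\equiv0$.
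\end{lemma}
\begin{proof}
By right-continuity, $D(t,R(t))=0$ for every $t$. Let $t_0$ be a continuity point of $R$, and suppose that $\partial_uD(t_0,R(t_0))\ne0$. By Cauchy's formula, $D$ is jointly $C^s$. By the implicit function theorem, its zero set near $(t_0,R(t_0))$ is the graph of a $C^s$ function. Continuity at $t_0$ forces $R$ to equal this function near $t_0$, a contradiction.

Continuity points are dense and $R$ is right-continuous, so $\partial_uD$ vanishes on the whole graph. By Cauchy's formula, $\partial_uD$ is again $s$-regular. Induction gives $\partial_u^jD(t,R(t))=0$ for all $j$ and $t$. Analyticity in $u$ completes the proof.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:ident}]
The map $(t,v)\mapsto(t,K(t,v))$ is a $C^{s+1}$ diffeomorphism carrying the graph of $G$ to that of $R$. Hence $G$ and $R$ are $C^s$ on the same intervals.

(i) Mark the second law with tildes. By \eqref{eq:obs} and Lemma~\ref{lem:unique}, $\Phi=\tilde\Phi$ on $\cD\cap\tilde\cD$. Fix $t'\in(0,\tau)$. The functions $K(\cdot,G(t'))$ and $\tilde K(\cdot,\tilde G(t'))$ both equal $R(t')$ at $t'$. The set of times at which they agree is closed in $(0,\tau)$. At any such time their common point lies in the open set $\cD\cap\tilde\cD$, where both solve the same differential equation with a $C^1$ right side. The set is therefore also open, and the functions agree on $(0,\tau)$. This identifies $\Pr(T>t,C>t')$ on $(0,\tau)^2$, and right-continuity extends the conclusion to the axes.

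(ii) Choose a smooth $\chi\ge0$, not identically zero, supported in $[t_0,t_1]\subset I$. For $\eta>0$ put
\[\tilde\Phi(t,u)=\Phi(t,u)+\eta\chi(t)\,u\{u-R(t)\}.\]
This function is $s$-regular on $\cD$ and agrees with $\Phi$ on the graph of $R$. For $t\in I$ we have $\partial_u\Phi\ge c>0$, and hence $\Phi\ge cu$. For small $\eta$, therefore, $\tilde\Phi\ge0$ and $\partial_u\tilde\Phi\ge0$ on $\cD$.

Let $\tilde K(\cdot,v)$ equal $K(\cdot,v)$ up to $t_0$ and solve $\dot u=-\tilde\Phi(t,u)$ afterwards. Writing $u=K(t,w)$ gives
\[\partial_vK(t,w)\,\dot w=-\eta\chi(t)\,u\{u-R(t)\}.\]
Thus $w$ moves only during $[t_0,t_1]$, and only towards $G(t)$. It stays in a compact subinterval of $(0,1)$, so the solution exists on $(0,\tau)$. By holomorphic dependence on initial values, $\tilde K$ is $(s+1)$-regular.

We have $0<\tilde K\le v$ and $\partial_t\partial_v\tilde K=-\partial_u\tilde\Phi\cdot\partial_v\tilde K$. Hence $\partial_v\tilde K$ is positive and nonincreasing in $t$. Taking it as the conditional survival function of $\tilde T$ given $V=v$ gives $\Pr(\tilde T>t,V<v)=\tilde K(t,v)$.

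Next we construct $\tilde G$. Since $R+F$ is nonincreasing, \eqref{eq:obs} gives
\begin{equation}\label{eq:sub}
R(t)-R(t')\le-\int_{t'}^t\tilde\Phi(x,R(x))\,dx\qquad(t'<t).
\end{equation}
We claim that after time $t'$, $R$ stays at or below any solution $u$ with $u(t')=R(t')$. Indeed, $R-u$ has no upward jumps. By \eqref{eq:sub} and the monotonicity of $\tilde\Phi$ in $u$, it is nonincreasing on any interval where it is positive. This proves the claim. It follows that $\tilde K(t,\tilde G(t))=R(t)$ defines a nonincreasing right-continuous $\tilde G$ with values in $(0,1)$, equal to $G$ up to $t_0$. The resulting law satisfies (A2) and has the same $R$. By \eqref{eq:obs}, it has the same $F$.

Finally, suppose that $\tilde\theta=\theta$. Integrate the two differential equations over $[t_0,t_1]$ and let $v\uparrow1$. Monotone convergence gives
\[\int_{t_0}^{t_1}\tilde\Phi(t,\theta(t)-)\,dt=\theta(t_0)-\theta(t_1)=\int_{t_0}^{t_1}\Phi(t,\theta(t)-)\,dt.\]
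Hence $\int\chi\theta(\theta-R)\,dt=0$, which is impossible because $\theta>R>0$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:markov}]
Regard $\mu_t=\Pr(U_t\in\cdot\,,\,T\wedge C>t)$ as an element of the Banach space of finite signed measures. Let $\mathsf A$ be the forward generator of $U$ killed at rate $\lambda$, which is a bounded operator. Then $\theta(t)=(e^{t\mathsf A}\mu_0)(1)$. The function $c(t)=-(R+F)'(t)=y'(t)\mu_t(q)$ is observable, and the forward equation is
\[\dot\mu_t=\mathsf A\mu_t-c(t)\,q\mu_t/\mu_t(q).\]
A second law with the same $(F,R)$ satisfies the analogous equation with the same $c$. The pair $x(t)=(\mu_t,\tilde\mu_t)$ therefore solves $\dot x=\Xi_0(x)+c(t)\Xi_1(x)$. Here $\Xi_0(\mu,\tilde\mu)=(\mathsf A\mu,\tilde{\mathsf A}\tilde\mu)$, and $\Xi_1$ is a smooth vector field on $\{\mu(q)>0,\ \tilde\mu(\tilde q)>0\}$.

Let $g$ be a smooth function on this set that vanishes along $x(t)$, and write $\Xi_ig$ for its derivative along $\Xi_i$. Then $\Xi_0g+c\,\Xi_1g=0$ along the path. Suppose that $\Xi_1g(x(t_0))\ne0$. Near $t_0$ we have $c=-\Xi_0g/\Xi_1g$, so $x$ solves a smooth autonomous equation. Then $x$, $c$ and $y'$ are $C^\infty$ near $t_0$, a contradiction. Hence $\Xi_1g$ vanishes along the path, and so does $\Xi_0g$.

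Apply this repeatedly, starting from $g=\mu(1)-\tilde\mu(1)$, and evaluate at $t=0$. We obtain $(\mathsf A^k\mu_0)(1)=(\tilde{\mathsf A}^k\tilde\mu_0)(1)$ for every $k$. Summing the exponential series gives $\theta=\tilde\theta$.
\end{proof}

\subsection*{Proofs for coverage and consistency}

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:band}]
By \eqref{eq:obs}, $|d_n(\Phi)-d(\Phi)|\le(1+L\tau)e_n$ for all $\Phi\in\cF$, and $d(\Phi_0)=0$. Hence $d(\Phi_n)\le2(1+L\tau)e_n+1/n$. Every $\Phi$ retained in the band has $d(\Phi)\le(1+L\tau)(\delta_n+e_n)$, so the width never exceeds $2\omega\{(1+L\tau)(\delta_n+e_n)\}$. If $e_n\le\delta_n$, then $\Phi_0$ is retained.
\end{proof}

This proof reduces Theorems~\ref{thm:cons} and~\ref{thm:rate} to their statements about $\omega$.

\begin{lemma}\label{lem:ode}
For admissible $\Phi$ and $\Phi_0$, with $\theta=\theta_{\Phi_0}$,
\[\|\theta_\Phi-\theta\|_\infty\le2\sup_{t\le\tau}\Bigl|\int_0^t(\Phi-\Phi_0)(x,\theta(x))\,dx\Bigr|.\]
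\end{lemma}
\begin{proof}
Let $H(t)$ be the integral and put $w=\theta_\Phi-\theta+H$. Then $w(0)=0$ and $\dot w=-\{\Phi(t,\theta_\Phi)-\Phi(t,\theta)\}$. When $|w|>\|H\|_\infty$, the difference $\theta_\Phi-\theta$ has the sign of $w$, so $|w|$ is nonincreasing. Hence $|w|\le\|H\|_\infty$ throughout.
\end{proof}

Since $R\le\theta\le1$, the graph of $\theta$ lies in $\cQ$ under (B1). More generally, every trajectory $K(\cdot,v)$ with $v\in[G(\tau),1]$ stays in $[R(\tau),1]$. On $[0,\tau]\times[G(\tau),1]$, the flow $K$ is therefore as smooth as $\Phi_0$ is on $\cQ$, and $\partial_vK$ is bounded away from zero.

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:cons}]
By the preceding remark, $R$ is nowhere $C^s$. Take any sequence $\Phi_i\in\cF_s$ with $d(\Phi_i)\to0$. By Cauchy's estimates and the Arzel\`a--Ascoli theorem, a subsequence of the extensions of $\Phi_i-\Phi_0$ converges, together with $s$ time derivatives, uniformly for $t\in[0,\tau]$ and $u$ within $b/2$ of $[\ell,1]$. The limit is $s$-regular and vanishes at $(t,R(t))$ for almost every $t$. By Lemma~\ref{lem:unique} it is zero. Lemma~\ref{lem:ode} gives $\|\theta_{\Phi_i}-\theta\|_\infty\to0$ along the subsequence. Since the sequence was arbitrary, $\omega(\delta)\to0$.
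\end{proof}

\subsection*{Proofs for rates of convergence}

In Lemmas~\ref{lem:density}--\ref{lem:bw}, $G$ is given by \eqref{eq:random} and probabilities refer to $Z$. Let $(\cG_t)$ be the filtration of $Z$. For an integer $M_0$, let $\cE_t=\{\sup_{x\le t}|X(x)|\le M_0\}$. Almost surely $\cE_\tau$ holds for some $M_0$, so it suffices to prove almost-sure statements on $\cE_\tau$ for each fixed $M_0$. We write $|J|$ for the Lebesgue measure of a set $J\subset\mathbb R$, and $\lesssim$ for inequality up to a constant.

\begin{lemma}\label{lem:density}
For $0\le t<t+h\le\tau$ and Borel sets $J$,
\[\Pr\{G(t+h)\in J,\ \cE_{t+h}\mid\cG_t\}\lesssim h^{-r}|J|,\qquad
\Pr\Bigl\{\int_0^{t+h}G\in J,\ \cE_{t+h}\Bigm|\cG_t\Bigr\}\lesssim h^{-r-1}|J|.\]
\end{lemma}
\begin{proof}
By rescaling a fixed bump, choose a smooth $\psi\ge0$ supported in $(t,t+h/2)$ with $\|\psi^{(m+1)}\|_2=1$ and $\int\psi\asymp h^r$. Put $\xi=\int\psi^{(m+1)}dZ$. Then $\xi$ is standard normal and independent of $Z^\perp=Z-\xi\psi^{(m)}$, and $Z^\perp$ determines $\cG_t$.

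Given $Z^\perp$, the function $X$ is a fixed function plus $\kappa\xi\psi$. The event $\cE_{t+h}$ then corresponds to an interval of values of $\xi$. Every $G(x)$ is nonincreasing in $\xi$. On that interval, and for $x\in[t+h/2,t+h]$, it decreases at a rate $\gtrsim h^r$. Hence $\int_0^{t+h}G$ decreases at a rate $\gtrsim h^{r+1}$. Both bounds follow because $\xi$ has a bounded density.
\end{proof}

\begin{lemma}\label{lem:rough}
Almost surely, the following holds for every $s\ge1$, every $r_+>r$ and all sufficiently small $h$. For every interval $I\subset[0,\tau]$ of length $h$ and every polynomial $p$ of degree less than $s$, some subinterval $I'\subset I$ satisfies $|\int_{I'}(G-p)|\ge h^{r_++1}$.
\end{lemma}
\begin{proof}
Divide the grid of mesh $2^{-j}$ into consecutive blocks of $s+1$ steps. On each block, form the $(s+1)$th finite difference of $t\mapsto\int_0^tG$. Condition on the past at the penultimate point of the block. By Lemma~\ref{lem:density}, for a small $c>0$ there is probability at most $1/2$ that the difference is below $c2^{-j(r+1)}$ in absolute value and that $\cE$ holds at the end of the block.

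The probability that this happens on some run of $j^2$ consecutive blocks is $O(2^{j-j^2})$, which is summable. Hence, almost surely on $\cE_\tau$ and for large $j$, every interval of length $(s+1)(j^2+2)2^{-j}$ contains a block whose difference is at least $c2^{-j(r+1)}$ in absolute value. The difference annihilates a primitive of $p$. It is therefore a fixed linear combination of the integrals of $G-p$ over the steps of the block. Take the least $j$ for which this length is at most $h$. The logarithmic factors are absorbed because $r_+>r$.
\end{proof}

In the next three lemmas, polynomials are complex polynomials on $\mathbb C^2$, distances are Euclidean in $\mathbb C^2$, and $z(t)=(t,G(t))$. Put $\beta=14(r+1)$.

\begin{lemma}[Avoidance of algebraic curves]\label{lem:avoid}
Almost surely, for all large $N$ and every nonzero polynomial $P$ of degree at most $N$,
\[\bigl|\{t\in[0,\tau]:\operatorname{dist}(z(t),\{P=0\})\le N^{-\beta}\}\bigr|\le1/N.\]
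\end{lemma}
\begin{proof}
Let $\sigma=N^{-\beta}$ and $\Lambda=\sigma\mathbb Z^2\cap([0,\tau]\times[0,1])$. Write $[z]$ for $z$ rounded down to $\Lambda$. For a nonzero polynomial $p$ of degree at most $N$ and a coordinate direction $e$, put
\[\Gamma(p,e)=\{z\in\Lambda:\ |p(z)|\le10\sigma|\partial_ep(z)|\}.\]

\emph{Covering.} Suppose that $z\in\Lambda$ lies in no $\Gamma(p,e)$ for which $p$ is $P$ or a nonzero partial derivative of $P$ of any order. Then $P(z)\ne0$, and $|\partial^jP(z)|\le(10\sigma)^{-|j|}|P(z)|$ for every multi-index $j$. For $|w|\le3\sigma$, Taylor's formula gives
\[|P(z+w)-P(z)|\le(e^{0.6}-1)|P(z)|<|P(z)|.\]
So $P$ has no zero within $3\sigma$ of $z$. Consequently, if $z(t)$ is within $\sigma$ of $\{P=0\}$, then $[z(t)]$ lies in one of at most $8N^2$ sets $\Gamma(p,e)$ determined by $P$.

\emph{Counting.} Consider a lattice line in direction $e$ on which $p$ is not identically zero. The formula for the logarithmic derivative shows that each point of $\Gamma(p,e)$ on this line is within $10N\sigma$ of one of at most $N$ complex roots. The line therefore contains $O(N^2)$ such points. At most $N$ lines in direction $e$ have $p\equiv0$. Hence $\Gamma(p,e)$ has $O(N^2/\sigma)$ points.

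Each $\Gamma(p,e)$ is the subset of $\Lambda$ on which a real polynomial of degree at most $2N$ is nonnegative. Such sets have VC dimension at most $(2N+1)^2$. By Sauer's lemma, there are at most $\exp\{O(N^2\log N)\}$ distinct sets $\Gamma(p,e)$.

\emph{Occupation of one set.} Fix such a set $\Gamma$. Call a column of $\Lambda$ heavy if it contains more than $\sigma^{-1/2}$ points of $\Gamma$. Heavy columns account for total time $O(N^2\sigma^{1/2})$. Let $\iota(t)$ be the indicator that $[z(t)]$ lies in $\Gamma$, that its column is not heavy, and that $\cE_t$ holds. With $h=N^{-7}$, Lemma~\ref{lem:density} gives
\[\Pr\{\iota(t+h)=1\mid\cG_t\}\lesssim h^{-r}\sigma^{1/2}=h.\]
By successive conditioning, uniformly in $x\in[0,h)$,
\[E\exp\Bigl\{\sum_{i\ge0:\,x+ih\le\tau}\iota(x+ih)\Bigr\}\le e\{1+O(h)\}^{\tau/h}=O(1).\]
The average of the inner sum over $x$ is $h^{-1}\int_0^\tau\iota$. The inequalities of Jensen and Markov give $\Pr(\int_0^\tau\iota>N^{-4})\lesssim e^{-N^3}$.

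Take a union bound over $\Gamma$ and apply the Borel--Cantelli lemma. Almost surely on $\cE_\tau$, for large $N$, the set in the statement has measure at most $8N^2\{N^{-4}+O(N^2\sigma^{1/2})\}\le1/N$.
\end{proof}

Write $M(P;z,\rho)$ for the maximum of $|P|$ on the closed ball of radius $\rho$ about $z$, and put $\|P\|=M(P;0,1)$. We use two facts about polynomials of degree at most $N$, both obtained by restricting to complex lines through $z$:
\begin{align}
M(P;z,\rho')&\le(\rho'/\rho)^NM(P;z,\rho)&&\text{if }\rho'\ge\rho,\label{eq:bern}\\
M(P;z,\rho)&\le(1+1/N)^N|P(z)|\le e\,|P(z)|&&\text{if }\operatorname{dist}(z,\{P=0\})\ge N\rho.\label{eq:far}
\end{align}
The first is the maximum principle at infinity. The second follows by factoring the restriction.

We also use Theorem~4.4.2 of H\"ormander (1990). If $\varphi$ is plurisubharmonic on $\mathbb C^2$ and $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial w=g$ has a locally square-integrable solution with
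\begin{equation}\label{eq:horm}
\int|w|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.
\end{equation}

\begin{lemma}[Approximate square root]\label{lem:root}
Let $P$ have degree at most $N$, where $N\ge1$, and let $\|P\|=1$. There is a polynomial $Q$ of degree less than $N/2+2$ such that $\|Q\|\ge1$ and
\[M(Q;z,\rho/2)^2\lesssim N^2\rho^{-4}M(P;z,\rho)\qquad\text{for }|z|\le\tau+1,\ 0<\rho\le1.\]
The implied constant depends only on $\tau$.
\end{lemma}
\begin{proof}
Choose $z_0$ with $|z_0|\le1$ and $|P(z_0)|=1$. By \eqref{eq:bern} and Cauchy's estimate, $|\nabla P|\lesssim N$ within distance $1/N$ of $z_0$. Hence $|P|\ge1/2$ within distance $c/N$ of $z_0$, for an absolute constant $c>0$. Let $\chi$ be a smooth cutoff supported in that ball and equal to one on the ball of half the radius, with $0\le\chi\le1$ and $|\nabla\chi|\lesssim N$.

Apply \eqref{eq:horm} with $g=\bar\partial\chi$ and $\varphi=\log|P|+4\log|z-z_0|$. Its right side is $O(N^2\cdot N^4\cdot N^{-4})=O(N^2)$. The solution $w$ is holomorphic near $z_0$, where $|z-z_0|^{-4}$ is not integrable. Hence $w(z_0)=0$. The function $Q=\chi-w$ is entire, $Q(z_0)=1$, and
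\begin{equation}\label{eq:l2}
\int|Q|^2|P|^{-1}(1+|z|^2)^{-4}\lesssim N^2.
\end{equation}
By \eqref{eq:bern}, $\int|Q|^2(1+|z|)^{-N-8}<\infty$. Homogeneous polynomials of different degrees are orthogonal on spheres. So $Q$ can have a nonzero part of degree $k$ only if $2k-N-8<-4$, which is the stated bound on the degree.

For a point within $\rho/2$ of $z$, apply the sub-mean-value inequality to $|Q|^2$ on the ball of radius $\rho/2$ about that point. On this ball $|P|\le M(P;z,\rho)$, so \eqref{eq:l2} gives the result.
\end{proof}

\begin{lemma}\label{lem:bw}
Almost surely, there is $c<\infty$ such that
\begin{equation}\label{eq:bw}
\|P\|\le e^{cN}\max_{t\le\tau}|P(z(t))|
\end{equation}
for every $N\ge1$ and every polynomial $P$ of degree at most $N$.
\end{lemma}
\begin{proof}
Fix a path for which Lemma~\ref{lem:avoid} holds. Put $N_j=2^j+4$ and $\rho_j=N_j^{-\beta-1}$, and define
\[\mathcal L(P,\rho)=\frac1\tau\int_0^\tau\log M(P;z(t),\rho)\,dt,\qquad
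b_j=-\inf\{\mathcal L(P,\rho_j):\deg P\le N_j,\ \|P\|\ge1\}.\]
Taking $P=1$ shows that $b_j\ge0$, and \eqref{eq:bern} shows that $b_j<\infty$.

Let $j$ be large, and let $Q\ne0$ have degree at most $N_j$. Consider
\[\log M(Q;z(t),\rho_j)-\log M(Q;z(t),\rho_{j+1}/2).\]
By Lemma~\ref{lem:avoid} and \eqref{eq:far}, this is at most $1$ outside a set of times of measure $1/N_j$. On that set it is $O(N_j)$ by \eqref{eq:bern}, since $\rho_j/\rho_{j+1}$ is bounded. Hence
\begin{equation}\label{eq:scale}
\mathcal L(Q,\rho_{j+1}/2)\ge\mathcal L(Q,\rho_j)-O(1),
\end{equation}
uniformly in $Q$ and $j$.

Now let $\deg P\le N_{j+1}$ and $\|P\|=1$. Take $Q$ from Lemma~\ref{lem:root}. Its degree is less than $N_{j+1}/2+2=N_j$. By that lemma and \eqref{eq:scale},
\[\mathcal L(P,\rho_{j+1})\ge2\mathcal L(Q,\rho_{j+1}/2)-O(j)\ge-2b_j-O(j).\]
Thus $b_{j+1}\le2b_j+O(j)$. Since $\sum j2^{-j}<\infty$, we obtain $b_j=O(N_j)$.

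Finally, let $\deg P\le N_j$ and $\|P\|=1$. By \eqref{eq:bern}, the exceptional set of Lemma~\ref{lem:avoid} contributes at most $O(1)$ to $\mathcal L(P,\rho_j)$. Its complement has measure at least $\tau/2$, so it contains a time $t$ with $\log M(P;z(t),\rho_j)\ge-2b_j-O(1)$. By \eqref{eq:far}, $|P(z(t))|\ge e^{-O(N_j)}$. For general $N$, use the least sufficiently large $j$ with $N_j\ge N$.
\end{proof}

A set is \emph{pluripolar} if it is locally contained in the set where a plurisubharmonic function, not identically $-\infty$, equals $-\infty$. We use the following consequence of the theorems of Josefson and Siciak (Klimek, 1991, Chapters 4 and 5). If a compact set $S\subset\mathbb C^2$ is pluripolar, then
\[\sup\{(\deg P)^{-1}\log\|P\|:\ \deg P\ge1,\ \max\nolimits_S|P|\le1\}=\infty .\]
Hence \eqref{eq:bw} implies that the graph of $G$ is not pluripolar.

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:rate}]
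Fix a path for which Lemmas~\ref{lem:rough} and~\ref{lem:bw} hold and $Z$ is H\"older of every order below $1/2$. These properties do not involve $\Phi_0$ or the class. Under (B1), $R$ and $\theta$ are Lipschitz.

(a) Let $S$ be the graph of $R$. The map $(t,v)\mapsto(t,K(t,v))$ extends to a local biholomorphism near each point of the graph of $G$, and it carries that graph to $S$. Hence $S$ is not pluripolar.

We claim that there is $\gamma_0>0$ such that
\begin{equation}\label{eq:two}
\max_\cQ|D|\le\bigl(\max_S|D|\bigr)^{\gamma_0}
\end{equation}
for all $D$ holomorphic on $\Omega$ with $|D|\le1$. Otherwise there are such functions $D_i$ with $\max_S|D_i|<(\max_\cQ|D_i|)^{2^i}$. By the maximum principle, $0<\max_\cQ|D_i|<1$. The functions
\[w_i=\frac{\log|D_i|}{\bigl|\log\max_\cQ|D_i|\bigr|}\]
are plurisubharmonic and nonpositive, with $\max_\cQ w_i=-1$ and $w_i\le-2^i$ on $S$. On a connected open set, nonpositive subharmonic functions whose maxima over a fixed compact set are bounded below form a bounded family in $L^1_{\mathrm{loc}}$. Hence $\sum_i2^{-i}w_i$ is plurisubharmonic and not identically $-\infty$. It equals $-\infty$ on $S$, a contradiction. This proves \eqref{eq:two}.

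Let $\Phi\in\Fan$ satisfy $d(\Phi)\le\delta$, with $\delta$ small. The function $t\mapsto(\Phi-\Phi_0)(t,R(t))$ is Lipschitz, uniformly in $\Phi$. Its integral over any interval of length $\delta^{1/2}$ is at most $2\delta$ in absolute value. Its supremum norm is therefore $O(\delta^{1/2})$. Apply \eqref{eq:two} to $(\Phi-\Phi_0)/(2B)$, and then Lemma~\ref{lem:ode}. This gives $\omega(\delta)=O(\delta^{\gamma_0/2})$.

(b) Let $\Phi\in\mathcal A_s$ satisfy $d(\Phi)\le\delta$. On $\cQ$, write $\Phi/\Phi_0=g(u)/f(t)$, where $f$ and $g$ are uniformly bounded in $C^s$ and bounded away from zero. Then $\Phi-\Phi_0=(\Phi_0/f)(g-f)$. Since $f(t)/\Phi_0(t,R(t))$ is uniformly Lipschitz, integration by parts gives
\begin{equation}\label{eq:lin}
\Bigl|\int_{I'}\{g(R(t))-f(t)\}\,dt\Bigr|\lesssim\delta\qquad\text{for every interval }I'\subset[0,\tau].
\end{equation}

Choose $m+1<r_-<r<r_+<s$ so close together that
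\begin{equation}\label{eq:exp}
r_-+\frac{r_+-1}{s-1}>r_+.
\end{equation}
This is possible with $r_+$ arbitrarily close to $r$, because $r>1$. Put $h=\delta^{1/(s+1)}$, and let $\epsilon$ be the maximum of $|g'|$ on $[R(\tau),1]$. We claim that $\epsilon\lesssim h^{s-r_+}$.

We may assume that $\epsilon\ge h^{s-r_+}$. Then
\[\nu:=h\epsilon^{-1/(s-1)}\le h^{(r_+-1)/(s-1)},\]
and $h\lesssim\nu$ because $\epsilon$ is bounded. Choose $t_0$ with $|g'(R(t_0))|=\epsilon$, and an interval $I\subset[0,\tau]$ of length $h$ containing $t_0$. Extend $g$, and the restriction of $K$ to $[0,\tau]\times[G(\tau),1]$, to slightly larger sets with bounded $C^s$ norms.

The Landau--Kolmogorov inequality on $[R(\tau),1]$ gives $|g^{(j)}(R(t_0))|\lesssim\epsilon^{(s-j)/(s-1)}$ for $1\le j\le s$. By Taylor's formula, whenever $|u-R(t_0)|\lesssim h$,
\[|g'(u)-g'(R(t_0))|\lesssim\sum_{j=2}^s\epsilon\nu^{j-1}\lesssim\epsilon\nu .\]
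Let $p$ be the Taylor polynomial of $G$ at $t_0$ of degree $m+1<s$, so that $|G-p|\lesssim h^{r_-}$ on $I$. Put $c_0=g'(R(t_0))\,\partial_vK(t_0,G(t_0))$, so that $|c_0|\asymp\epsilon$. Since $R=K(\cdot,G)$, the mean value theorem gives, on $I$,
\[g(R(t))-f(t)=\bigl[g\{K(t,p(t))\}-f(t)\bigr]+c_0\{G(t)-p(t)\}+O(\epsilon\nu h^{r_-}).\]
The term in square brackets has bounded $C^s$ norm. It is therefore a polynomial of degree less than $s$ plus $O(h^s)$. Hence, for some polynomial $\tilde p$ of degree less than $s$,
\[g(R)-f=c_0(G-\tilde p)+O(h^s+\epsilon\nu h^{r_-})\qquad\text{on }I.\]
Integrate over the subinterval supplied by Lemma~\ref{lem:rough} and use \eqref{eq:lin}:
\[\epsilon h^{r_++1}\lesssim\delta+h^{s+1}+\epsilon\nu h^{r_-+1}.\]
By \eqref{eq:exp}, the last term can be absorbed into the left side for small $\delta$. Since $\delta=h^{s+1}$, the claim follows.

Both $\theta$ and $R$ take values in $[R(\tau),1]$, so $g(\theta)=g(R)+O(\epsilon)$. By \eqref{eq:lin} and another integration by parts,
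\[\sup_{t\le\tau}\Bigl|\int_0^t(\Phi-\Phi_0)(x,\theta(x))\,dx\Bigr|\lesssim\delta+\epsilon\lesssim\delta^{(s-r_+)/(s+1)}.\]
Lemma~\ref{lem:ode} completes the proof.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:lower}]
Choose a real polynomial $p$ with $\|R-p\|_\infty<\frac12\|\theta-R\|_\infty$. Put $H(t,u)=c\{u-p(t)\}$, with $c>0$ so small that $|H|\le1/2$ on $\Omega$. There are constants $0<a_0<a_1<1$ such that
\[\max_t|H(t,R(t))|\le a_0<a_1<\max_t|H(t,\theta(t))|.\]
For even $k$, let $\Phi_k=\Phi_0+H^k$ on $\cQ$, and let $\Phi_k(t,u)=\Phi_k(t,\ell)u/\ell$ for $u<\ell$. For large $k$, the assumptions on $\Phi_0$ give $\Phi_k\in\Fan$.

The densities $F'$ and $-(R+F)'$ of observed events and censorings are bounded away from zero. For large $k$, therefore, \eqref{eq:sub} holds with $\Phi_k$ in place of $\tilde\Phi$. As in the proof of Theorem~\ref{thm:ident}(ii), there is a $G_k$ such that $(\Phi_k,G_k)$ has the same at-risk curve $R$. This law satisfies (B1). Its two observed densities differ from the original ones by $\pm H^k(t,R(t))$. The squared Hellinger distance per patient is thus $O(a_0^{2k})$.

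Both $\theta$ and $\theta_{\Phi_k}$ lie above $R$, so their graphs lie in $\cQ$. Subtracting their integral equations gives
\[(1+L\tau)\|\theta_{\Phi_k}-\theta\|_\infty\ge\int_0^\tau H^k(t,\theta(t))\,dt\gtrsim a_1^k.\]
Let $k$ be the least even integer with $a_0^k\le n^{-1/2}/\log n$. The total variation distance between the two laws of the sample tends to zero. Under the original law, a valid band therefore contains both curves with probability at least $1-2\alpha-o(1)$. Fix $\gamma'$ strictly between $\log a_1/\log a_0$ and $1$. For large $n$, the distance between the two curves exceeds $n^{-\gamma'/2}$.
\end{proof}

\end{document}
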